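# Benign Oscillation Stops at Two Features: A Sharp Barrier for SGD with Large Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Wu, Yang and Zou (2023) showed that oscillating stochastic gradient descent (SGD) can make a two-layer ReLU² convolutional network learn a weak feature alongside a strong one, and suggested that the mechanism extends to many features. We prove that it stops at two. Take any three features that occur in the same samples and have different norms. If the network's responses are bounded, then at every time one of the three has response $O(\sigma_0^{2(1-\theta)})$, where $\sigma_0$ is the initialization scale and $\theta<1$ is explicit. This holds for every loss, batch size, noise level and adaptive learning rate schedule with bounded effective steps, and it allows momentum and weight decay. For plain SGD, a schedule of repeated spikes attains the bound up to a constant factor. When the classes share features with opposite signs, the proof uses half of the sign stability on which the original analysis rests, and we show that this condition cannot be dropped. For a constant learning rate on one data point, we identify the two surviving features without assuming oscillation. They lie on either side of the stability threshold, and all stronger features are lost.

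## 1 Introduction

Networks trained with a large learning rate often generalize better than those trained with a small one, even though their training loss fluctuates. Lu et al. (2023) proposed an explanation, which they named *benign oscillation*. In their model a typical data point carries a strong feature and a weak one. SGD with small steps fits such a point using only the strong feature. If the output instead keeps oscillating around the label, the residuals accumulate and the weak feature is learned too.

Their theorems concern exactly two features. They interpret them more broadly, as saying that oscillation lets gradient descent find every useful component of the data, and they remark that the analysis carries over to more features. We ask how many features oscillation can teach this network when the schedule may be chosen freely. Our answer is that

> *oscillation raises the number of feature strengths that are learned together from one to two, and no sign-stable schedule with bounded steps raises it to three.*

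The reason is that a single polynomial governs all features that occur together. Its value at a feature's squared norm is the factor by which that feature has grown. The polynomial has only real roots, even with momentum, so its logarithm is concave. Oscillation bends this concave curve and moves its peak, but cannot give it a flat top.

### 1.1 Outline of the Paper

Section 2 gives the setting. Section 3 treats one noiseless data point, where we determine the best possible schedule and the outcome of a constant learning rate. Section 4 gives the barrier for general training sets and optimizers. The proofs are in the appendices.

### 1.2 Our Contributions

**A barrier for every schedule.** We prove an inequality between the responses to any three co-occurring features (Theorem 4.3). It holds at all times, with no condition on the noise, the dimension or the sample size. It implies that learning three features requires steps of size $\sigma_0^{-\Omega(1)}$, and it yields a lower bound on the test error (Proposition 4.7).

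**A matching construction.** The exponent in the barrier is attained by plain gradient descent (Theorem 3.2). The same construction learns any prescribed pair of features of adjacent strengths. A second construction evades the barrier by flipping the signs of neurons (Proposition 4.6), so the sign condition is needed.

**The pair chosen by a constant learning rate.** For any number of features on one data point, we prove convergence beyond the stability threshold and identify the learned pair (Theorem 3.3). Raising the learning rate shifts this pair towards weaker features without enlarging it.

### 1.3 Related Works

**Large learning rate training.** Li et al. (2019) showed that the learning rate affects which patterns are learned, and Cohen et al. (2021) documented the edge of stability. Besides Lu et al. (2023), the closest work is Zhang and Karbasi (2024). They prove convergence beyond the stability threshold for a diagonal linear network with one sample and two coordinates, at normalized step sizes of at most about 1.12, and leave more coordinates open. Their recursion is our (3.1) without the clipping. Theorem 3.3 allows any number of features and normalized steps up to about 1.598. Chen et al. (2023) study the cubic map that arises for one feature.

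Even et al. (2023) show that large steps in diagonal networks accumulate second-order terms that shrink the effective initialization. The same terms produce the concavity used here. Our spike schedule resembles the repeated catapults of Zhu et al. (2023). Kim and Lee (2026) find that large steps spread a signal over the pathways of a deep linear network, while Andriushchenko et al. (2023) and Sadrtdinov et al. (2024) observe that large steps favor sparse sets of features. Moon et al. (2026) show that sharpness-aware minimization changes the dominant coordinate of a diagonal network over time. We know of no earlier bound on the number of learned features that holds for all schedules.

**Feature learning theory.** The data model follows Allen-Zhu and Li (2023), Cao et al. (2022) and Lu et al. (2023). The multiplicative form of the updates and the notion of sign stability come from the last of these. Our other tools are classical: the link between three-term recurrences and tridiagonal matrices (Szegő, 1939), zero counting as in Chebyshev systems (Karlin and Studden, 1966), and a theorem of Coppel (1955).

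## 2 Problem Setting

**Data generation model.** Fix *strengths* $\lambda_1>\dots>\lambda_K>0$. Each label $y\in\{\pm1\}$ has orthogonal features $\mathbf u_{y,1},\dots,\mathbf u_{y,K}\in\mathbb R^d$ with $\|\mathbf u_{y,k}\|_2^2=\lambda_k$. We allow two geometries.

- In the **shared model**, $\mathbf u_{y,k}=y\mathbf u_k$.
- In the **separate model**, all $2K$ features are orthogonal.

A data point with label $y$ and feature set $V\subseteq[K]$ has $K+1$ patches. Patch $k$ equals $\mathbf u_{y,k}$ if $k\in V$. The other patches are independent $N(0,\sigma_p^2\Pi)$ vectors, where $\Pi$ projects onto the orthogonal complement of all features. The point is *complete* if $V=[K]$ and *single-view* if $|V|=1$. Lu et al. (2023) use the shared model with $K=2$ and $V=\{1,2\}$ or $\{2\}$.

**Two-layer CNN.** With $\sigma(z)=(z)_+^2$, the network is

$$f(\mathbf x;\mathbf W)=\sum_{j=\pm1}\frac jm\sum_{r=1}^m\sum_{q=1}^{K+1}\sigma(\langle\mathbf w_{j,r},\mathbf x^{(q)}\rangle).$$

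The initial weights have independent $N(0,\sigma_0^2)$ entries and are independent of the data.

**Loss function and SGD.** We consider all updates of the form

$$\mathbf W^{(t+1)}=(1-\gamma_t)\mathbf W^{(t)}+\beta(\mathbf W^{(t)}-\mathbf W^{(t-1)})-\frac{\eta_t}{|I_t|}\sum_{i\in I_t}\ell'_{t,i}\nabla f(\mathbf x_i;\mathbf W^{(t)}),\tag{2.1}$$

with $\mathbf W^{(-1)}=\mathbf W^{(0)}$. Here $\beta$ is the momentum, $\gamma_t$ the weight decay and $I_t$ the batch. The batches, the rates $\eta_t\ge0$ and the loss derivatives $\ell'_{t,i}\in\mathbb R$ may depend on the whole past. This covers any loss, with or without injected label noise. SGD is *plain* if $\beta=\gamma_t=0$. The squared loss has $\ell'_{t,i}=f(\mathbf x_i;\mathbf W^{(t)})-y_i$.

**Feature learning.** The *response* to a feature is

$$A_{y,k}(t)=\frac1m\sum_{r=1}^m\sigma(\langle\mathbf w^{(t)}_{y,r},\mathbf u_{y,k}\rangle).$$

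We write $B_{y,k}(t)$ for the same average over the filters $\mathbf w_{-y,r}^{(t)}$, and omit $y$ when it is fixed. As in Lu et al. (2023), a feature is *learned* if its response is at least a constant independent of $\sigma_0$.

Let $\mathcal E$ be the event that every $A_{y,k}(0)$ and $B_{y,k}(0)$ lies in $[\sigma_0^2\lambda_k/4,\sigma_0^2\lambda_k]$. Each has mean $\sigma_0^2\lambda_k/2$, so Bernstein's inequality gives $\mathbb P(\mathcal E)\ge1-8K\exp(-m/C_0)$. The symbol $C_0$ denotes absolute constants.

## 3 Understand the Barrier: Single Training Data Case

Consider plain SGD with the squared loss on one complete data point with $\sigma_p=0$. Define the residual $e_t=1-yf(\mathbf x;\mathbf W^{(t)})$ and the *effective step* $s_t=2\eta_te_t/m$. Then $e_t=1-\sum_kA_k(t)+\sum_kB_k(t)$, and

$$A_k(t+1)=A_k(t)(1+\lambda_ks_t)_+^2,\qquad B_k(t+1)=B_k(t)(1-\lambda_ks_t)_+^2.\tag{3.1}$$

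In this section $\sigma_0\to0$ with the other parameters fixed. Constants $C$ and asymptotic notation may depend on those parameters, but not on $\sigma_0$ or $t$.

**Theoretical motivations.** Feature $k$ is learned when the concave function $\Phi(\lambda)=\sum_t\log(1+\lambda s_t)$ reaches about $\log(1/\sigma_0)$ at $\lambda_k$. With small steps $\Phi$ is nearly linear, and only the strongest feature gets there. Oscillation bends $\Phi$, so that it can meet this level twice.

To meet the level three times, $\Phi$ would have to rise from $\Phi(0)=0$, bend sharply, and then stay flat. But if $s_t\le S$, its curvature cannot drop by more than a factor $(1+\lambda_1S)^2$ as $\lambda$ increases.

To make this exact, fix $S>0$ and indices $a<b<c$. Let

$$\varphi_\nu(\lambda)=\log(1+\lambda S)-\nu\lambda.$$

Choose $\nu$ so that $\varphi_\nu(\lambda_a)=\varphi_\nu(\lambda_c)$, and set

$$\theta=\theta_{abc}=\frac{\varphi_\nu(\lambda_c)}{\varphi_\nu(\lambda_b)},\qquad p=\frac{\theta\lambda_b-\lambda_c}{\lambda_a-\lambda_c}.\tag{3.2}$$

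**Lemma 3.1 (Three-point inequality).** *Both $\theta$ and $p$ lie in $(0,1)$, and the following hold.*

1. *For every $s\in(-1/\lambda_a,S]$,*
$$p\log(1+\lambda_as)+(1-p)\log(1+\lambda_cs)\le\theta\log(1+\lambda_bs).$$
2. $\displaystyle1-\theta\ge\frac{(\lambda_a-\lambda_b)(\lambda_b-\lambda_c)}{\lambda_a^2\,(1+2\log(1+\lambda_aS))}.$
3. *If $2(1+\lambda_aS)^2\lambda_b\le\lambda_a$, then $\theta\le2\lambda_c/\lambda_b$.*

The proof is in Appendix A. If $s_t\le S$ for all $t<T$, summing part 1 over the steps gives

$$\left(\frac{A_a(T)}{A_a(0)}\right)^{p}\left(\frac{A_c(T)}{A_c(0)}\right)^{1-p}\le\left(\frac{A_b(T)}{A_b(0)}\right)^{\theta}.\tag{3.3}$$

If some $s_t\le-1/\lambda_a$, the left side is zero and (3.3) still holds. Since $\theta<1$, the outer features cannot both be learned unless the middle response blows up.

**Outcome of the best schedule.** Inequality (3.3) loses only a constant factor.

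**Theorem 3.2 (Optimal schedule).** *Let $K\ge3$ and $\theta^*=\min_{1<b<K}\theta_{1bK}$. Consider all adaptive schedules and times $T$ such that $s_t\le S$ for $t<T$ and $\max_kA_k(T)\le2$. On $\mathcal E$,*

$$\sup\ \min_{k\in[K]}A_k(T)=\Theta\big(\sigma_0^{2(1-\theta^*)}\big).$$

*For each $i<K$, some such schedule achieves $A_i(T),A_{i+1}(T)=\Theta(1)$. In both statements the schedule can be chosen with $T=O(\log^2(1/\sigma_0))$, bounded responses throughout, and $e_T=o(1)$.*

The optimal schedule alternates a spike $s_t=S$ with many small steps that restore the fit. The constraint is on $s_t$, so $\eta_t$ may be large when the residual is small.

**Outcome of a constant learning rate.** Let $\eta_t=\eta$ and $\kappa_k=2\eta\lambda_k/m$. Near a fit that uses feature $k$ alone, a step multiplies the residual by about $1-2\kappa_k$. That fit is therefore stable for $\kappa_k<1$ and unstable for $\kappa_k>1$.

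**Theorem 3.3 (The selected pair).** *Let $K\ge2$ and $\kappa_1<\frac{3\sqrt3}2-1$. Put $\kappa_0=\infty$, and suppose that $\kappa_i>1>\kappa_{i+1}$ for some $0\le i<K$. There are $C,\chi>0$ such that, for small $\sigma_0$, the following holds almost surely on $\mathcal E$. The residual tends to zero, and there is a finite time $\tau$ such that for all $t\ge\tau$,*

$$A_k(t)\ge1/C\ \text{ if }k\in\{i,i+1\},\qquad A_k(t)\le C\sigma_0^{\chi}\ \text{ for all other }k\in[K].$$

*Moreover, $A_1(t)\ge1/C$ for some $t\le\tau$.*

Both theorems are proved in Appendix B. The case $i=1$ is benign oscillation. For $i\ge2$ the strongest feature is learned and then forgotten.

The window $\kappa_1\in[1/2,4/5]$ of Lu et al. (2023) belongs to the case $i=0$. There the residual converges, so their assumption of persistent oscillation is not met for small $\sigma_0$. The phenomenon they describe appears for $\kappa_1>1$.

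## 4 Main Theory

We now return to general training sets and the update (2.1). Fix a label $y$ and indices $a<b<c$. Define

$$s_t=-\frac{2\eta_t}{m|I_t|}\sum_i y\,\ell'_{t,i},$$

where the sum runs over the samples in $I_t$ that have label $y$ and contain at least one of the three features. The features *co-occur* if each training sample with label $y$ contains all three or none. For example, weak features in the sense of Lu et al. (2023) co-occur, since they appear in every sample.

### 4.1 Key Conditions and Assumptions

**Assumption 4.1 (Bounded effective steps).** *We have $0\le\beta<1$. For some $\gamma$ and $S>0$, and for all $t<T$,*

$$0\le\gamma_t\le\gamma<(1-\sqrt\beta)^2,\qquad s_t\le\big((1-\sqrt\beta)^2-\gamma\big)S.$$

For plain SGD this says that $s_t\le S$. Such an $S$ exists for the logistic loss whenever the learning rates are bounded. For the squared loss, it suffices that the training margins are also bounded below.

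**Assumption 4.2 (One-sided sign stability).** *In the shared model, for $k\in\{a,c\}$, $r\in[m]$ and $t<T$, if $\langle\mathbf w_{y,r}^{(t)},\mathbf u_{y,k}\rangle\le0$, then $\langle\mathbf w_{y,r}^{(t+1)},\mathbf u_{y,k}\rangle\le0$. In the separate model nothing is assumed.*

The analysis of Lu et al. (2023, Lemma D.2) works with bounded residuals and with no sign changes in either direction. Both assumptions therefore hold in the regime they analyze.

### 4.2 Main Theoretical Results

The results of this section are proved in Appendix C.

**Theorem 4.3 (Two-feature barrier).** *Suppose that features $a,b,c$ co-occur and that Assumptions 4.1 and 4.2 hold. Then (3.3) holds on $\mathcal E$. In particular, if $A_b(T)\le M$, then*

$$\min\{A_a(T),A_c(T)\}\le\theta\sigma_0^2\lambda_b\left(\frac{4M}{\sigma_0^2\lambda_b}\right)^{\theta}.\tag{4.1}$$

**Remark 4.4 (Interpretations of Theorem 4.3).** Fix the strengths, $S$ and a bound $M$ on the responses, and let $\sigma_0\to0$. Then at most two features of any co-occurring family are learned at a given time. If there are two, their strengths are adjacent within the family.

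If three responses lie in $[\delta,M]$, then (4.1) and Lemma 3.1(2) give

$$\frac{(\lambda_a-\lambda_b)(\lambda_b-\lambda_c)}{\lambda_a^2}\log\frac{M}{\sigma_0^2\lambda_b}\le\big(1+2\log(1+\lambda_aS)\big)\log\frac{4M}\delta.$$

Learning three features thus requires $S\ge\sigma_0^{-\Omega(1)}$. Polynomially large steps do suffice, since one step $s_0=1/\sigma_0$ in (3.1) learns every feature.

For well-separated strengths, namely when

$$2(1+\lambda_aS)^2\lambda_b\le\lambda_a,\qquad2\lambda_c\log\frac{4M}{\sigma_0^2\lambda_b}\le\lambda_b,\tag{4.2}$$

Lemma 3.1(3) bounds the right side of (4.1) by $6\sigma_0^2\lambda_c$. One outer feature then has a response no larger than the initial scale of the weakest one.

**The role of the hypotheses.** The barrier weakens gradually when some samples lack features. For batch size one, call a step *partial* if its sample has label $y$ and contains one or two of the three features.

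**Proposition 4.5 (Partial samples).** *Consider plain SGD with batch size one under Assumptions 4.1 and 4.2, without co-occurrence. Suppose that $s_t\ge-1/(2\lambda_b)$ on partial steps. Then the conclusions of Theorem 4.3 hold with their right sides multiplied by*

$$\exp\Big(4\theta\lambda_b\sum|s_t|\Big).$$

*The sum runs over partial steps before $T$, omitting those that contain feature $b$ and have $s_t\ge0$.*

The weak data of Lu et al. (2023) lack only the strongest feature. They therefore cost nothing in this bound as long as their margins are at most one.

Assumption 4.2 cannot be removed. A schedule can hide each learned feature by flipping its sign, learn the next one, and restore all the signs at the end.

**Proposition 4.6 (Sign flips evade the barrier).** *Consider the shared model with one complete noiseless sample of each label, visited alternately by plain SGD with the squared loss. On $\mathcal E$, as $\sigma_0\to0$, some schedule with bounded responses and effective steps of modulus at most $2/\lambda_K$ reaches $A_{+1,k}=\Theta(1)$ for every $k\in[K]$.*

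**Consequences for generalization.** Let $\mathrm{Err}_k$ be the probability that $yf(\mathbf x;\mathbf W^{(T)})\le0$ on a fresh point with a uniform label and $V=\{k\}$.

**Proposition 4.7 (Single-view error).** *Suppose that there are $n$ training samples, there is no weight decay, and $d\ge2(n+2)(K+1)+4m$. With probability at least $1-\exp(-d/32)$, the following holds for all $T$ and $\Gamma>0$. If $\min\{A_{y,a}(T),A_{y,c}(T)\}\le\Gamma$ for both labels and $\sigma_0^2\sigma_p^2d\ge2100\,m\Gamma$, then*

$$\mathrm{Err}_a+\mathrm{Err}_c\ge2/5.$$

Suppose the hypotheses of Theorem 4.3 hold for both labels, along with (4.2) and $\sigma_p^2d\ge C_0m\lambda_c$. In the setting of Proposition 4.7, some single-view group then has error at least $1/5$, whatever the schedule and the training time. For $n\gg m$, this noise level is compatible with the condition $\sigma_p^2d\le\widetilde O(n\lambda_c)$ of Lu et al. (2023).

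A bound on the population error follows as well. Let a fraction $\rho$ of the population be single-view with a uniform feature, and let the rest be complete. Suppose the training set has at most $2\rho n$ single-view points. Run plain cyclic SGD with $|s_t|\le S$, keeping the other hypotheses except co-occurrence. The factor in Proposition 4.5 is at most $\exp(16\rho S\lambda_c(T+n))$. Hence the test error is at least $2\rho/(5K)$ whenever

$$T+n\le\frac1{16\rho S\lambda_c}.$$

For fixed $K$, this is the time scale on which the single-view points could begin to teach feature $c$ by themselves.

### 4.3 Numerical Examples

The table evaluates $\theta$ from (3.2) for three features.

| Strengths | $\lambda_1S=1$ | $\lambda_1S=100$ |
|---|---|---|
| $(4,2,1)$ | 0.72 | 0.93 |
| $(100,10,1)$ | 0.12 | 0.33 |

Lu et al. (2023) take a norm ratio of at most $0.01$ between their two features. With such a ratio between consecutive features and $\lambda_1S\le10$, Lemma 3.1(3) gives $\theta\le2\times10^{-4}$.

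## 5 Conclusions

In the network for which it was proposed, benign oscillation gains exactly one feature strength. A schedule can choose which adjacent pair is learned, and the best it can do for a third feature is given by an explicit exponent.

The argument uses orthogonal features, the ReLU² activation and a fixed second layer. It does not cover preconditioned methods such as Adam. We have proved that the exponent is sharp for plain SGD, but not in the presence of momentum or weight decay.

## A Preliminary Lemmas

For $x>-1$, let

$$\psi(x)=\log(1+x)-\frac x{1+x}=\int_0^x\frac{u\,du}{(1+u)^2},\qquad\text{so that}\qquad-\frac{\partial}{\partial\lambda}\frac{\log(1+\lambda s)}\lambda=\frac{\psi(\lambda s)}{\lambda^2}.\tag{A.1}$$

### A.1 Proof of Lemma 3.1

Write $\varphi=\varphi_\nu$. It is strictly concave, with $\varphi(0)=0$ and $\varphi(\lambda_c)=\varphi(\lambda_a)$. Hence $0<\varphi(\lambda_c)<\varphi(\lambda_b)$, and $H(\lambda)=\varphi(\lambda)/\lambda$ is strictly decreasing. This gives $\lambda_c/\lambda_b<\theta<1$, so $p\in(0,1)$. By definition,

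$$p\lambda_a+(1-p)\lambda_c=\theta\lambda_b.\tag{A.2}$$

*Part 1.* Let $D(s)$ be the right side minus the left side. We have $D(0)=0$, and (A.2) gives $D'(0)=0$. It also gives

$$D(S)=\theta\varphi(\lambda_b)-p\varphi(\lambda_a)-(1-p)\varphi(\lambda_c)=0.$$

By Rolle's theorem, $D'(s_*)=0$ for some $s_*\in(0,S)$. Over a common denominator, the numerator of $D'$ is a quadratic with leading coefficient $(\theta-1)\lambda_a\lambda_b\lambda_c$. Therefore

$$D'(s)=\frac{(1-\theta)\lambda_a\lambda_b\lambda_c\;s\,(s_*-s)}{(1+\lambda_as)(1+\lambda_bs)(1+\lambda_cs)}.$$

Thus $D$ decreases on $(-1/\lambda_a,0]$, increases on $[0,s_*]$ and decreases on $[s_*,S]$. Since $D(0)=D(S)=0$, it is nonnegative on $(-1/\lambda_a,S]$.

*Part 2.* Put $x=\lambda_aS$ and $v=x/(1+x)$. On $[0,\lambda_a]$ we have $-\varphi''\ge v^2/\lambda_a^2$, so

$$\varphi(\lambda_b)-\varphi(\lambda_c)\ge\frac{v^2(\lambda_a-\lambda_b)(\lambda_b-\lambda_c)}{2\lambda_a^2}.$$

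The chord slope $\nu$ is at least $S/(1+x)$, and $\log(1+\lambda S)-\lambda S/(1+x)$ increases on $[0,\lambda_a]$. Hence

$$\varphi(\lambda_b)\le\psi(x)=\sum_{j\ge2}\frac{v^j}j\le v^2\Big(\frac12+\log(1+x)\Big).$$

Dividing the two bounds proves the claim.

*Part 3.* By (A.1), $S^2/(2(1+x)^2)\le-H'\le S^2/2$ on $(0,\lambda_a]$. Since $H(\lambda_a)>0$,

$$1-\frac{H(\lambda_b)}{H(\lambda_c)}\le\frac{H(\lambda_c)-H(\lambda_b)}{H(\lambda_c)-H(\lambda_a)}\le(1+x)^2\frac{\lambda_b-\lambda_c}{\lambda_a-\lambda_c}\le\frac12.$$

So $\theta=\lambda_cH(\lambda_c)/(\lambda_bH(\lambda_b))\le2\lambda_c/\lambda_b$. ∎

### A.2 Real Roots under Momentum and Weight Decay

Define polynomials by $P_{-1}=P_0=1$ and

$$P_{t+1}(\lambda)=(1+\beta-\gamma_t+\lambda s_t)P_t(\lambda)-\beta P_{t-1}(\lambda).$$

**Lemma A.1.** *Under Assumption 4.1, suppose that $P_t(\lambda_a)>0$ for all $t\le T$. Then for each $t\le T$ we have $0<P_t(0)\le1$, and there are $\tilde s_1,\dots,\tilde s_t\in(-1/\lambda_a,S]$ with*

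$$P_t(\lambda)=P_t(0)\prod_{l=1}^t(1+\lambda\tilde s_l).$$

*Proof.* Let $J(\lambda)$ be the symmetric tridiagonal $t\times t$ matrix with off-diagonal entries $\sqrt\beta$ and diagonal

$$1-\gamma_0+\lambda s_0,\quad1+\beta-\gamma_1+\lambda s_1,\quad\dots,\quad1+\beta-\gamma_{t-1}+\lambda s_{t-1}.$$

Its leading principal minors are $P_1(\lambda),\dots,P_t(\lambda)$. By Sylvester's criterion, $J(\lambda_a)$ is positive definite.

By Assumption 4.1, the first diagonal entry of $J(-1/S)$ is at least $2\sqrt\beta-\beta\ge\sqrt\beta$, and the others are at least $2\sqrt\beta$. So $J(-1/S)$ is diagonally dominant and positive semidefinite. The matrix $J(0)$ is a strict convex combination of these two matrices, and is therefore positive definite.

Let $\tilde s_l$ be the eigenvalues of the symmetric matrix

$$J(0)^{-1/2}\,\mathrm{diag}(s_0,\dots,s_{t-1})\,J(0)^{-1/2}.$$

Taking the determinant of $J(\lambda)$ gives the factorization. The two definiteness statements give $1+\lambda_a\tilde s_l>0$ and $1-\tilde s_l/S\ge0$.

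Finally, $P_{l+1}(0)-P_l(0)=\beta(P_l(0)-P_{l-1}(0))-\gamma_lP_l(0)\le0$ by induction. Hence $P_t(0)\le1$. ∎

## B Proofs for Single Training Data Case (Section 3)

We work on $\mathcal E$ with $\sigma_0$ small. Put $F_t=\sum_kA_k(t)$ and $F_t^-=\sum_kB_k(t)$, so that $e_t=1-F_t+F_t^-$.

### B.1 A Basic Property of the Dynamics

The following argument adapts one from the proof of Lemma B.6 of Lu et al. (2023).

**Lemma B.1.** *If $F_t\ge F_0$, then $F_t^-\le F_0^-=O(\sigma_0^2)$.*

*Proof.* Some $k$ has $A_k(t)\ge A_k(0)$. Since $(1+x)_+\le\exp(x)$, (3.1) gives $\sum_{t'<t}s_{t'}\ge0$. The same bound gives $B_l(t)\le B_l(0)\exp(-2\lambda_l\sum_{t'<t}s_{t'})\le B_l(0)$ for every $l$. ∎

### B.2 Proof of Theorem 3.2

The upper bound is (3.3) with $a=1$, $c=K$ and the minimizing $b$.

For the constructions, fix any $\nu$ with $\varphi^*:=\max_k\varphi_\nu(\lambda_k)>0$. We give a schedule for which

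$$A_k(T)=\Theta\big(\sigma_0^{2(1-\varphi_\nu(\lambda_k)/\varphi^*)}\big)\quad\text{for every }k.\tag{B.1}$$

This suffices. If $\varphi_\nu(\lambda_1)=\varphi_\nu(\lambda_K)$, concavity gives $\min_k\varphi_\nu(\lambda_k)/\varphi^*=\theta^*$. If $\varphi_\nu(\lambda_i)=\varphi_\nu(\lambda_{i+1})$, concavity shows that both values equal $\varphi^*>0$.

**The schedule.** Let $L=\log(1/\sigma_0)$ and $N=\lfloor L/\varphi^*\rfloor$. Any $s_t$ with the sign of $e_t\ne0$ is realized by $\eta_t=ms_t/(2e_t)$. A *fine step* has this sign and $|s_t|\in[1/(2L),1/L]$, and is chosen so that $e_{t+1}\ne0$. Such a choice exists because $e_{t+1}$ is strictly decreasing in $s_t$. A *relaxation* starts from a negative residual and takes fine steps until the residual is positive.

First take fine steps until the residual is negative, and perform a relaxation. Then repeat the following $N$ times: take a spike $s_t=S$ and perform a relaxation.

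**Boundedness and length.** Positive steps increase $F_t$. A negative step is fine and starts from $F_t>1$, so it ends with $F_{t+1}\ge(1-\lambda_1/L)^2$. Thus $F_t\ge F_0$ throughout, and Lemma B.1 gives $F_t^-=O(\sigma_0^2)$.

Each relaxation therefore ends with $F_t=1+O(1/L)$. A spike multiplies $F_t$ by a factor between $(1+\lambda_KS)^2$ and $(1+\lambda_1S)^2$. So it makes the residual negative, as the schedule requires, and it keeps $F_t$ bounded.

A fine step moves $\log F_t$ by at least $\lambda_K/(2L)$. The initial phase thus takes $O(L^2)$ steps, and each relaxation takes $O(L)$. In total there are $O(L^2)$ fine steps, and their squares sum to $O(1)$.

**The final responses.** Put $x=N\nu+\sum_{\text{fine}}s_t$. By (3.1),

$$\frac12\log\frac{A_k(T)}{A_k(0)}=N\varphi_\nu(\lambda_k)+\lambda_kx+O(1).$$

The maximum of the left side over $k$ is $L+O(1)$, because $F_T=1+o(1)$. Also $\max_kN\varphi_\nu(\lambda_k)=L+O(1)$. Since every $\lambda_k\ge\lambda_K>0$, this forces $x=O(1)$. Equation (B.1) follows. ∎

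### B.3 Proof of Theorem 3.3

Here $\lambda_ks_t=\kappa_ke_t$. We bound the dynamics, show that a stable feature is eventually learned, identify the learned pair, and show that the responses then change only by constant factors.

**Step 1: Boundedness.** The condition on $\kappa_1$ says that $(1+\kappa_1)^2<27/4$. We may therefore fix $\bar F>1$ with

$$\frac{4(1+\kappa_1)^3}{27\kappa_1}<\bar F<1+\frac1{\kappa_1}.$$

Put $\mu=1-\kappa_1(\bar F-1)\in(0,1)$. We show by induction that $F_0\le F_t\le\bar F$.

If this holds at time $t$, Lemma B.1 gives $F_t^-\le F_0^-$, and hence

$$\mu\le1+\kappa_ke_t\le3.\tag{B.2}$$

If $e_t<0$, then $F_t>1$ and $\mu^2\le F_{t+1}\le F_t$. If $e_t\ge0$, put $U=1+\kappa_1(1+F_0^-)$. Then

$$F_t\le F_{t+1}\le F_t(U-\kappa_1F_t)^2\le\frac{4U^3}{27\kappa_1}\le\bar F.$$

This completes the induction. It also shows that $F_{t+1}\ge\min\{F_t,\mu^2\}$.

**Step 2: Two consequences of the recursion.** For $k<l$, let

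$$X_{kl}(t)=\frac{\log A_l(t)}{\kappa_l}-\frac{\log A_k(t)}{\kappa_k}.$$

Since $\psi(x)\ge x^2/18$ on $(-1,2]$, (A.1) and (B.2) give

$$X_{kl}(t+1)-X_{kl}(t)\ge(\kappa_k-\kappa_l)e_t^2/9.\tag{B.3}$$

When $\kappa_1|e_t|<1$, expanding (3.1) gives

$$e_{t+1}=e_t\Big[1-2\sum_k\kappa_k\big(A_k(t)+B_k(t)\big)-e_t\sum_k\kappa_k^2\big(A_k(t)-B_k(t)\big)\Big].\tag{B.4}$$

**Step 3: A stable feature is learned.** Fix $\delta>0$ with $18K\delta\le\mu^2$ and, if $i\ge1$, with $\kappa_i(1-K\delta)>1$. Let $\tau$ be the first time that $\max_{l>i}A_l\ge\delta$.

Until some response reaches $\delta$, we have $e_t\in[1/2,2]$, so one does so in finite time. On this interval of residuals, there is a constant $\chi'\in(0,1)$ with $\log(1+\kappa_ke)\le(1-\chi')\log(1+\kappa_1e)$ for all $k\ge2$. Hence $A_1$ reaches $\delta$ first, while the other responses are $O(\sigma_0^{2\chi'})$. This proves the last assertion of the theorem. If $i=0$, this time is $\tau$, and we go to Step 5.

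Let $i\ge1$ and suppose that $\tau=\infty$. If $\sum_te_t^2=\infty$, then (B.3) with $l=K$ gives $A_k\to0$ for all $k<K$. Since $A_K<\delta$, eventually $e_t\ge1/2$ at every step. Then $A_K\to\infty$, a contradiction.

Hence $e_t\to0$, and

$$\liminf_t\sum_k\kappa_kA_k(t)\ge\kappa_i(1-K\delta)>1.$$

By (B.4), $|e_t|$ is eventually nondecreasing. Since it tends to zero, $e_t=0$ for some finite $t$.

This has probability zero. Fix $t$ and a choice of which factors in (3.1) are clipped to zero. Then $e_t$ is a polynomial in the $2K$ initial responses, and it equals one at the origin. These responses are independent and have densities on $(0,\infty)$. There are countably many such choices, so $\tau<\infty$ almost surely on $\mathcal E$.

**Step 4: The pair at time $\tau$.** By (B.2), $\sum_{l>i}A_l(\tau)\le9K\delta\le\mu^2/2$. If some residual before $\tau$ was negative, then $F_\tau\ge\mu^2$. Otherwise all responses were nondecreasing, and $A_1(\tau)\ge\delta$. In both cases some $k\le i$ has $A_k(\tau)\ge1/C$.

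Apply (3.3) with $S=4\eta/m$. If one of two non-adjacent features has response at least $1/C$, it shows that the other has response $O(\sigma_0^\chi)$ for a constant $\chi>0$. We have found a learned feature with index at most $i$ and another with index above $i$. They must be $i$ and $i+1$. Every other feature is non-adjacent to one of them, and so has response $O(\sigma_0^\chi)$ at time $\tau$.

**Step 5: Reduction to the remaining squared residuals.** For $t\ge\tau$, let

$$R_t=\sum_{\tau\le t'<t}e_{t'},\qquad Q_t=\sum_{\tau\le t'<t}e_{t'}^2.$$

By (B.2), $\log(A_k(t)/A_k(\tau))=2\kappa_kR_t+O(Q_t)$. The ratio $F_t/F_\tau$ is a weighted average of the ratios $A_k(t)/A_k(\tau)$, and $F_t\in[\delta,\bar F]$ by Step 1. Thus $|R_t|\le C(1+Q_t)$, and

$$\big|\log(A_k(t)/A_k(\tau))\big|\le C(1+Q_t)\quad\text{for all }k.\tag{B.5}$$

The theorem follows once $Q_t$ is bounded independently of $t$ and $\sigma_0$.

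**Step 6: The one-feature map.** Put $\kappa=\kappa_{i+1}<1$ and $g(x)=x(1+\kappa(1-x))^2$. As in Step 1, $g$ maps $[\delta,\bar F]$ into itself, and $1+\kappa(1-x)\ge\mu$ on this interval.

Suppose that $g(g(x))=x$, and let $z=1+\kappa(1-x)>0$. The two successive factors have product one, so $1+\kappa(1-z^2x)=1/z$. Eliminating $x$ gives

$$(z^2-1)(1+\kappa-z-1/z)=0.$$

Since $z+1/z\ge2>1+\kappa$, we obtain $z=1$ and $x=1$.

Coppel's theorem states that if a continuous self-map of a compact interval has no point of least period two, then every orbit converges to a fixed point. Thus all orbits of $g$ converge to $1$. Since $|g'(1)|=|1-2\kappa|<1$, compactness makes the convergence uniform.

**Step 7: Bounding $Q_t$.** Let $Y_t=F_t^-+\sum_{k\ne i+1}A_k(t)$. The bracket in (B.4) equals $1-2\kappa+O(|e_t|+Y_t)$. So there are constants $\zeta>0$ and $q<1$ such that

$$|e_t|\le\zeta\ \text{ and }\ Y_t\le\zeta\quad\Longrightarrow\quad|e_{t+1}|\le q|e_t|.\tag{B.6}$$

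Choose $N$ so that the $N$-th iterate of $g$ is within $\zeta/2$ of $1$ on $[\delta,\bar F]$. We have $F_{t+1}=g(F_t)+O(Y_t)$, and $g$ is Lipschitz. Hence there is $\zeta'\in(0,\zeta]$ with the following property. If $t_1\ge\tau$ and $Y_t\le\zeta'$ for $t_1\le t\le t_1+N$, then $|e_{t_1+N}|\le\zeta$.

Apply (B.3) with $l=i+1$, using $A_{i+1}(\tau)\ge\delta$ and $A_{i+1}(t)\le\bar F$. This gives $A_k(t)\le C\exp(-Q_t/C)$ for $k\le i$. Fix $Q'>0$ such that $\sum_{k\le i}A_k(t)\le\zeta'/2$ whenever $Q_t\ge Q'$. Let $\bar e$ be a constant bounding every $e_t^2$, and put

$$Q''=Q'+(N+1)\bar e+\frac{\zeta^2}{1-q^2}.$$

None of these constants depends on $\sigma_0$. While $Q_t\le Q''$, (B.5) keeps the responses with $k>i+1$ at $O(\sigma_0^\chi)$. So for small $\sigma_0$, we have $Y_t\le\zeta'$ whenever $Q'\le Q_t\le Q''$.

Suppose that $Q_t$ first reaches $Q'$ at time $t_1$ and first exceeds $Q''$ at time $t_2$. Then $Q_{t_1}\le Q'+\bar e$. The next $N$ terms contribute at most $N\bar e$. By (B.6), the remaining terms before $t_2$ contribute at most $\zeta^2/(1-q^2)$. Thus $Q_{t_2}\le Q''$, a contradiction.

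So $Q_t\le Q''$ for all $t$. In particular $e_t\to0$, and (B.5) completes the proof. ∎

## C Proofs for Main Theoretical Results (Section 4)

### C.1 Proof of Theorem 4.3

Fix $r$ and $k\in\{a,b,c\}$, and let $z_t=\langle\mathbf w_{y,r}^{(t)},\mathbf u_{y,k}\rangle$. Only patches equal to $\pm\mathbf u_{y,k}$ contribute to the gradient in this direction. A patch $-\mathbf u_{y,k}$ contributes nothing when $z_t>0$. Thus (2.1) gives

$$z_{t+1}=(1+\beta-\gamma_t+\lambda_ks_t)z_t-\beta z_{t-1}\qquad\text{whenever }z_t>0.$$

So $z_t=z_0P_t(\lambda_k)$ up to and including the first time that $z_t\le0$.

For $k\in\{a,c\}$, the sequence stays nonpositive after that time. In the shared model this is Assumption 4.2. In the separate model, the gradient in this direction vanishes when $z_t\le0$, so

$$z_{t+1}-\sqrt\beta z_t=\sqrt\beta\,(z_t-\sqrt\beta z_{t-1})+\big((1-\sqrt\beta)^2-\gamma_t\big)z_t.$$

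At the first nonpositive time, both $z_t\le0$ and $z_t\le\sqrt\beta z_{t-1}$ hold. The display preserves these two inequalities.

If $P_t(\lambda_a)\le0$ for some $t\le T$, it follows that $A_a(T)=0$, and there is nothing to prove. Otherwise Lemma A.1 applies, and every $P_t$ with $t\le T$ is positive on $[0,\lambda_a]$. Hence

$$A_k(T)=A_k(0)P_T(\lambda_k)^2\ \text{ for }k\in\{a,c\},\qquad A_b(T)\ge A_b(0)P_T(\lambda_b)^2.$$

Applying Lemma 3.1(1) to each $\tilde s_l$ in the factorization of $P_T$ gives

$$P_T(\lambda_a)^pP_T(\lambda_c)^{1-p}\le P_T(0)^{1-\theta}P_T(\lambda_b)^\theta\le P_T(\lambda_b)^\theta.$$

This proves (3.3). On $\mathcal E$, the weighted AM–GM inequality and (A.2) give

$$A_a(0)^pA_c(0)^{1-p}\le\sigma_0^2\big(p\lambda_a+(1-p)\lambda_c\big)=\theta\sigma_0^2\lambda_b.$$

Together with $A_b(0)\ge\sigma_0^2\lambda_b/4$, this proves (4.1). ∎

### C.2 Proof of Proposition 4.5

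We may assume that $A_a(T),A_c(T)>0$. As in Appendix C.1, every factor $1+\lambda_ks_t$ applied to feature $a$ or $c$ is then positive. The factors applied to feature $b$ are positive too. On steps containing all three features this follows from $1+\lambda_as_t>0$, and on partial steps it follows from the hypothesis.

Let $\tilde A_b\le A_b$ count only the neurons that are initially positive on feature $b$. Consider the increments of

$$p\log A_a+(1-p)\log A_c-\theta\log\tilde A_b.$$

- A step containing all three features has a nonpositive increment, by Lemma 3.1(1).
- So does a partial step that contains $b$ and has $s_t\ge0$, since the omitted terms are nonnegative.
- Any other partial step with $s_t\ge0$ contributes at most $2\theta\lambda_bs_t$, by (A.2).
- A partial step with $s_t<0$ contributes at most $-2\theta\log(1+\lambda_bs_t)\le4\theta\lambda_b|s_t|$.

The remaining steps contribute zero. Summing gives the modified (3.3), and the modified (4.1) follows as before. ∎

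### C.3 Proof of Proposition 4.6

We skip a sample by setting $\eta_t=0$. A step on the positive sample, with $s=2\eta(1-f)/m$, multiplies each positive $\langle\mathbf w_{j,r},\mathbf u_k\rangle$ by $1+j\lambda_ks$. A step on the negative sample, with $s'=2\eta(1+f)/m$, multiplies each negative $\langle\mathbf w_{j,r},\mathbf u_k\rangle$ by $1-j\lambda_ks'$. In each case the other inner products are unchanged.

Run stages $k=1,\dots,K$ on the positive sample. In stage $k$, take *growth steps* $s\in[1/(4\lambda_1),1/(2\lambda_1)]$, avoiding a zero residual, until the residual is negative. Then, if $k<K$, take one *flip step* $s=-2/(\lambda_k+\lambda_{k+1})$.

Growth steps do not enlarge the inner products of the filters with $j=-1$. The $K-1$ flip steps enlarge them by a bounded factor. These filters therefore contribute $O(\sigma_0^2)$ to both outputs.

Write $A_l=A_{+1,l}$. We claim that stage $k$ begins with $A_l=0$ for $l<k$, and with $0<A_l=o(1)$ for $l\ge k$. This holds for $k=1$.

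If it holds for $k$, the number of growth steps in the stage tends to infinity. Each growth step, including the earlier ones, multiplies $A_k/A_l$ by at least $1+1/C$ for $l>k$. The earlier flip steps changed this ratio by a bounded factor. The growth steps end with $\sum_lA_l\in(1,3)$, so at that point $A_k=\Theta(1)$ and $A_l=o(1)$ for $l>k$.

In the flip step, $1+\lambda_ks$ is a negative constant, while $1+\lambda_ls\in(0,1)$ for $l>k$. This proves the claim for $k+1$. It also leaves

$$\frac1m\sum_r\sigma(-\langle\mathbf w_{+1,r},\mathbf u_k\rangle)=\Theta(1),$$

and the later stages do not change this quantity.

After stage $K$ we have $A_K=\Theta(1)$, and the negative sample has $1+f\ge1-O(\sigma_0^2)>0$. Take one step on it with $s'=2/\lambda_K$. This multiplies every negative $\langle\mathbf w_{+1,r},\mathbf u_k\rangle$ by $1-2\lambda_k/\lambda_K\le-1$. Now $A_k=\Theta(1)$ for all $k$. ∎

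### C.4 Proof of Proposition 4.7

Consider the span of the features, the training patches and all initial filters other than $\mathbf w^{(0)}_{+1,1}$. Its dimension is at most $d/2$. Let $\mathbf v$ be the component of $\mathbf w^{(0)}_{+1,1}$ orthogonal to this span. The chi-squared tail bound gives $\|\mathbf v\|_2\ge\sigma_0\sqrt d/2$ with probability at least $1-\exp(-d/32)$.

Without weight decay, all updates lie in the span of the training patches. So at every time, $\mathbf w_{+1,1}$ has component $\mathbf v$ in this direction, and every other filter is orthogonal to $\mathbf v$.

Fix the trained weights. Let $Z$ be the contribution to $f$ of the $K\ge3$ noise patches of a single-view test point. Its law does not depend on the label or the feature, and $yf\le A_{y,k}+yZ$. For each label, choose $k\in\{a,c\}$ with $A_{y,k}\le\Gamma$. This gives

$$\mathrm{Err}_a+\mathrm{Err}_c\ge\tfrac12\mathbb P(Z<-\Gamma)+\tfrac12\mathbb P(Z>\Gamma)=\tfrac12\mathbb P(|Z|>\Gamma).$$

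Take three of the noise patches $\boldsymbol\xi_q$, and let $X_q=\langle\mathbf w_{+1,1},\boldsymbol\xi_q\rangle$. All three are nonpositive with probability $1/8$.

Condition on all the test noise except the component of $\boldsymbol\xi_q$ along $\mathbf v$. Then $X_q$ is Gaussian with standard deviation at least $\sigma_0\sigma_p\sqrt d/2$, and $Z$ equals a constant plus $(X_q)_+^2/m$. The event $\{X_q>0,\ |Z|\le\Gamma\}$ confines $X_q$ to an interval of length at most $\sqrt{2m\Gamma}$. Its probability is therefore at most

$$2\sqrt{\frac{m\Gamma}{\pi\sigma_0^2\sigma_p^2d}}\le\frac2{\sqrt{2100\pi}}<\frac1{40}.$$

Hence $\mathbb P(|Z|\le\Gamma)\le1/8+3/40=1/5$, and $\mathrm{Err}_a+\mathrm{Err}_c\ge2/5$. ∎
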